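# What does one recurrent connection cost? Exact complexity blowup in threshold-linear integrate-and-fire networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulating a leaky integrate-and-fire (LIF) neuron to high accuracy can be #P-hard, even when its input is smooth and polynomial-time computable. We determine how this complexity blowup depends on connectivity and on the neuron's nonlinearity. The model and the time interval are fixed, and each neuron receives its own input. For LIF neurons coupled by graded, threshold-linear synapses, we obtain a complete classification. A feedforward network of depth $L$ is complete for level $L$ of the counting hierarchy, and every network containing a cycle is PSPACE-complete. A single neuron whose membrane nonlinearity has a kink is also PSPACE-complete. In particular, $y'=|y|+x(t)$ has a PSPACE-complete solution for some smooth, polynomial-time computable $x$. With analytic nonlinearities, by contrast, the complexity is that of #P for every connectivity. The same classes are attained by the first spike time, as a function of a stimulus parameter. All results concern worst-case inputs, with cost measured in the number of correct digits.

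## 1 Introduction

Neuron models are formulated in continuous time but usually run on digital machines. Fono, Boche, and Kutyniok (2026) asked how much efficiency is unavoidably lost in this transition, and they studied two aspects separately. For discrete-time networks they investigated recurrent connections, without finding a general advantage. For a continuous-time LIF neuron they proved a *complexity blowup*: unless FP = #P, an input computable in polynomial time can produce a potential that is not. Fono et al. (2026) added a matching #P upper bound for linear equations.

This analysis covers an isolated linear neuron, whose potential is an integral of its input. It leaves open what happens once neurons interact, and in particular whether recurrence changes the cost of simulation. General theory only gives the upper bound PSPACE (Ko 1983). That bound is attained by some Lipschitz equations (Kawamura 2010), but their right-hand sides are built to decode digits of the state at infinitely many scales. In a neuron model the state enters through one prescribed function, and the stimulus is merely added.

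We show that one rectifier in one feedback loop already attains the general upper bound. Removing the loop, or replacing the rectifier by an analytic function, brings the complexity down into the counting hierarchy.

**Contributions** We determine the complexity blowup of every threshold-linear LIF network from its connectivity graph (Theorem 5). We prove PSPACE-completeness for every integrate-and-fire neuron of the form (1) below whose membrane nonlinearity has a kink (Theorem 6). This strengthens Kawamura's theorem to the fixed equation $y'=|y|+x(t)$ with smooth forcing. We also show that analytic networks are exactly as hard as one linear neuron (Theorem 7). Finally, we transfer these results from potentials to first spike times under a one-parameter family of stimuli (Theorem 10).

## 2 Methods

**Continuous-time Model** We consider $N$ neurons with potentials $u_i$ and currents $I_i$ that evolve on $[0,1]$ according to

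$$
\begin{cases}
\tau_m u_i'=F(u_i)+I_i,\\
\tau_s I_i'=-I_i+\sum_j V_{ij}\,\varphi(u_j)+I_{e,i}(t).
\end{cases}\tag{1}
$$

Here $I_e$ is the external input, $F$ the membrane nonlinearity, and $\varphi$ the synaptic response. Throughout, $\tau_m,\tau_s>0$ and the weights $V_{ij}$ are polynomial-time computable. The functions $F,\varphi:\mathbb R\to\mathbb R$ are locally Lipschitz and polynomial-time computable on compact intervals.

For $N=1$, $V=0$ and $F(u)=-u$, this is the LIF neuron of Fono, Boche, and Kutyniok (2026). As in their complexity analysis, we follow the dynamics only up to the first reset. The *first spike time* is the first time at which a potential reaches the firing threshold $\vartheta$. The coupling in (1) is graded: the signal $\varphi(u_j)$, which can also be read as a firing intensity (Gerstner et al. 2014), takes the place of a train of Dirac pulses. We write $v_+=\max(v,0)$.

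**Definition 1.** *A* threshold-linear LIF network *is a system (1) with $F(u)=-u$ and $\varphi(u)=(u-\theta)_+$, where $\theta$ is polynomial-time computable. Its graph has an edge $j\to i$ whenever $V_{ij}\ne0$. The network is* recurrent *if this graph has a directed cycle, possibly a self-loop. Otherwise it is* feedforward*, and its* depth *is the largest number of neurons on a directed path.*

**Definition 2.** *The function $F$ has a* kink *at a polynomial-time computable point $\theta$ if, for some $a_-\neq a_+$,*

$$F(\theta+v)=F(\theta)+a_-v+(a_+-a_-)v_++O(v^2)\qquad(v\to0).$$

An example is the absolute integrate-and-fire neuron, $F(u)=|u|$ (Karbowski and Kopell 2000).

**Complexity Theory** We use the framework of Ko (1991), in which a real number or function is polynomial-time computable if it can be evaluated to accuracy $2^{-p}$ in time polynomial in $p$. The counting hierarchy is defined by

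$$\mathrm C_0\mathrm P=\mathrm P,\qquad \mathrm C_{L+1}\mathrm P=\mathrm{PP}^{\mathrm C_L\mathrm P},\qquad \mathrm{CH}=\bigcup_L\mathrm C_L\mathrm P\subseteq\mathrm{PSPACE}.$$

Its first level corresponds to #P, since $\mathrm P^{\mathrm{PP}}=\mathrm P^{\#\mathrm P}$.

**Definition 3.** *Let $\mathcal C$ be a class of languages. A real function is $\mathcal C$-*computable *if it is polynomial-time computable with an oracle from $\mathcal C$. It is $\mathcal C$-*hard *if every language in $\mathcal C$ can be decided in polynomial time from arbitrary $2^{-p}$-approximations of its values at dyadic points, with $p$ requested in unary. It is $\mathcal C$-*complete *if both hold.*

**Definition 4.** *A model has $\mathcal C$-*complete blowup *if the following hold.*

1. *For all polynomial-time computable inputs and initial states, the solution is $\mathcal C$-computable whenever it exists on $[0,1]$.*
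2. *For some such initial state and some such input of class $C^\infty$, the solution exists on $[0,1]$ and one of the potentials is $\mathcal C$-hard.*

## 3 Results

**Recurrence and depth** For threshold-linear networks, the class depends on the graph alone. Signs and sizes of the nonzero weights, and the time constants, play no role.

**Theorem 5.** *Every recurrent threshold-linear LIF network has PSPACE-complete blowup. Every feedforward threshold-linear LIF network of depth $L$ has $\mathrm C_L\mathrm P$-complete blowup.*

The case $L=1$ is the known result for an isolated LIF neuron. Giving that neuron one self-connection, however weak, raises its class from PP to PSPACE.

**Nonlinearity of the neuron** The membrane nonlinearity also feeds the potential back into itself, and this loop suffices.

**Theorem 6.** *If $F$ has a kink, then the single neuron (1) with $V=0$ has PSPACE-complete blowup, and so does the scalar equation $y'=F(y)+x(t)$. In particular, there is a polynomial-time computable $x\in C^\infty([0,1])$ for which the solution of*

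$$y'=|y|+x(t),\qquad y(0)=0,\tag{2}$$

*is PSPACE-complete.*

Nonlinear feedback without a kink need not have this effect.

**Theorem 7.** *If $F$ and $\varphi$ are real analytic, then (1) has PP-complete blowup for every $N$ and $V$.*

Thus quadratic and exponential integrate-and-fire neurons, even in recurrent networks with logistic synapses, have the same complexity as one LIF neuron. Replacing their membrane nonlinearity by a non-affine piecewise linear one makes a single neuron PSPACE-complete. Since P = PP implies P = CH, the three theorems give the following.

**Corollary 8.** *Recurrent threshold-linear LIF networks and neurons with a kink exhibit complexity blowup if and only if $\mathrm P\ne\mathrm{PSPACE}$. Feedforward threshold-linear LIF networks and analytic networks do so if and only if $\mathrm{FP}\neq\#\mathrm P$. Unless $\mathrm{CH}=\mathrm{PSPACE}$, the hard solution of (2) cannot be computed in polynomial time even with free access to a trajectory of a network of the latter two kinds with polynomial-time computable data.*

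**Remark 9.** *The hard inputs are given by an explicit algorithm. They can be chosen arbitrarily close to a constant in any fixed $C^k$ norm. In Theorems 5 and 6 they keep all potentials arbitrarily close to $\theta$, so the blowup occurs below any given firing threshold $\vartheta>\theta$.*

**Spike times** Fono et al. (2026) point out that a hard potential need not affect the spikes of a neuron. Our construction does reach the spike times.

**Theorem 10.** *Consider a model (1) from Theorem 5, 6 or 7, and let $\mathcal C$ be its class. Let the firing threshold $\vartheta$ be polynomial-time computable, with $\vartheta>\theta$ in the first two cases. There are a polynomial-time computable initial state and a polynomial-time computable $I_e\in C^\infty([0,1]^2;\mathbb R^N)$ with the following property. Each input $I_e(\cdot,s)$ causes a first spike at a time $t^*(s)<1$ by a transversal threshold crossing, and the function $t^*$ is $\mathcal C$-complete.*

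All proofs are in Appendix A.

## 4 Discussion

**Related work** Friedman (1984) related integration to #P. Boche and Pohl (2021), Fono, Boche, and Kutyniok (2026), and Fono et al. (2026) derived complexity blowup for linear systems from this. The closest work on nonlinear equations is by Kawamura (2010) and Kawamura et al. (2014). They construct functions $g$ for which $y'=g(t,y)$ is PSPACE-hard, with $g$ Lipschitz or $C^1$, or CH-hard, with $g\in C^k$. We borrow from them the idea of storing successive results at ever smaller scales and erasing the larger ones. Their constructions design the dependence of $g$ on $y$, which is not available here. Hardness results for discrete neural circuits, such as that of Sharma and Srivastava (2020), let the network grow with the instance.

Several other ingredients are classical. Uncomputation is due to Bennett (1973), and recursive programs that add a value to a register are modeled on Barrington (1989) and Ben-Or and Cleve (1992). We cancel order effects with Thue–Morse words (Allouche and Shallit 1999), much as in concatenated dynamical decoupling (Khodjasteh and Lidar 2005). We also use the standard Krylov argument for controllability and, for Theorem 7, the Chen–Fliess expansion (Fliess 1981).

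**Conclusion** In threshold-linear LIF networks, each feedforward layer adds one level of counting, and one cycle gives the full complexity of Lipschitz differential equations. The completeness statements are unconditional, while the distinctness of the classes is a standard conjecture. The hard inputs carry information at exponentially small amplitudes, so our results do not show that noisy analog hardware can solve these problems. We have not classified networks coupled by Dirac pulses, or nonlinearities that are continuously differentiable but not analytic.

## A Proofs

### Lower bounds

**Outline** The idea is easiest to see for $z'=z_+$. Suppose that a subroutine can add any multiple of an unknown integer $Y\ne0$ to a small state $z$. Add $Y$, let the equation run for a short time $h$, and subtract $Y$. Then do the same with $-Y$. The rectifier is active in exactly one of the two trials, so the net effect is

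$$z\mapsto e^hz+(e^h-1)|Y|.$$

We have added a nonlinear function of $Y$. The factor multiplying $z$ does not depend on $Y$, so the new routine can serve as a subroutine in turn.

In general, the linear maps involved do not commute, and a rectifier pushes in only one direction. Lemma 14 overcomes both obstacles. We then evaluate quantified formulas recursively and convert the resulting programs into smooth inputs.

**Definition and Notation** Norms are Euclidean. We first study

$$y'=G(y)+x(t),\qquad y(0)=y^*\in\mathbb R^D,\tag{3}$$

where $G$ is locally Lipschitz and, as $z\to0$,

$$G(y^*+z)-G(y^*)=f(z)+O(\|z\|^2),\qquad f(z)=Az+\sum_{j=1}^r b_j\,(c_j\cdot z)_+ .\tag{4}$$

We assume that $y^*$, $G(y^*)$, $A$ and the $b_j$ are polynomial-time computable, and that the $c_j$ are distinct standard basis vectors. Put

$$\mathcal W_0=\mathbb R^D,\qquad \mathcal W_j=\operatorname{span}\{A^kb_j:k\ge0\}.$$

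Fix a standard basis vector $c\not\perp\mathcal W_r$, which selects the observed coordinate. We distinguish two cases.

- **Loop.** We have $r=1$ and $c=c_1$. Set $\mathcal C=\mathrm{PSPACE}$.
- **Chain.** We have $r\geq0$. Each $c_j$ is an eigenvector of $A$, with $c_j\not\perp\mathcal W_{j-1}$ and $c_j\perp\mathcal W_i$ for $j\le i\le r$. Set $\mathcal C=\mathrm C_{r+1}\mathrm P$.

**Main Result**

**Theorem 11.** *In both cases the following hold.*

*(a) There is $x\in C^\infty([0,1];\mathbb R^D)$, with $x$ and $x'$ polynomial-time computable, such that (3) has a solution on $[0,1]$ and $c\cdot y$ is $\mathcal C$-hard.*

*(b) Let $\vartheta>c\cdot y^*$ be polynomial-time computable. There are a smooth family $x(t,s)$ on $[0,1]^2$, with $x$ and $\partial_tx$ polynomial-time computable, and dyadic times $t_-<t_+<1$ with the following properties. For every $s$, the solution exists on $[0,t_+]$, the coordinate $c\cdot y$ first reaches $\vartheta$ at a time $t^*(s)\in(t_-,t_+)$, and $c\cdot y'\ge1$ on $[t_-,t_+]$. The function $t^*$ is $\mathcal C$-hard. The other coordinates can be kept arbitrarily close to their initial values on $[0,t_+]$.*

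**Auxiliary Results** In the loop case, put $(b_i,c_i,\mathcal W_i)=(b_1,c_1,\mathcal W_1)$ for all $i\ge1$.

We use a positive integer $J$, a large power of two $K$, and

$$h=K^{-10}.$$

They are chosen in Proposition 15 so that $K$ bounds all program lengths and the absolute values of all integer functions and coefficients below. Constants $C$ and $O(\cdot)$ depend only on the system, and $K$ is large compared with them.

A *program* is a sequence of instructions of two types. The instruction $\mathrm{add}(w)$ maps $z$ to $z+w$. The instruction $\mathrm{wait}$ applies the time-$h$ flow of $z'=f(z)$. We use two elementary facts repeatedly.

*Composition.* Since $f$ is globally Lipschitz, a program of length at most $K$ is 2-Lipschitz. Split it into pieces, and let $z_0,z_1,\dots$ be *ideal states* such that piece $j$ maps $z_{j-1}$ to within $\varepsilon_j$ of $z_j$. Then the program maps $z_0$ to within $2\sum_j\varepsilon_j$ of the last ideal state. Conditions on signs and norms therefore need only be checked at ideal states.

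*Scaling.* Since $f$ is positively homogeneous, multiplying all vectors in a program $\Pi$ by $\rho>0$ gives the map $z\mapsto\rho\,\Pi(z/\rho)$.

Let

$$E_0=e^{hA},\qquad E_i=e^{h(A+b_ic_i^\top)}\quad(i\geq1).$$

A product of at most $K$ of these matrices or their inverses is within $CKh$ of the identity. In both cases, $\mathcal W_i$ is invariant under $E_0,\dots,E_i$. For $i\ge1$, the generator of each of these matrices acts on $\mathcal W_i$ as $A$ or as $A+b_ic_i^\top$.

To address one rectifier at a time, define

$$\mathrm{test}_i:\qquad \mathrm{add}(-K^5o),\quad \mathrm{wait},\quad \mathrm{add}(K^5E_0o),$$

where $o=\sum_{j\ne i}c_j$ in the chain case and $o=0$ in the loop case. For $\|z\|\le K^2$,

$$\mathrm{test}_i(z)=\begin{cases}E_iz,&c_i\cdot z\ge1,\\ E_0z,&c_i\cdot z\le-1.\end{cases}\tag{5}$$

Indeed, the state moves by at most $ChK^5<1$ during the wait. The argument of rectifier $i$ thus keeps its sign, and all other rectifiers stay inactive. The offset cancels because $c_i\cdot e^{tA}o=0$ for all $t$, which gives $E_io=E_0o$.

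**Definition 12.** *An integer-valued function $Y$ on a finite set is $(i,q)$-*addable *if there are a matrix $M$ and programs $\Pi(a,w)$, indexed by the arguments $a$ of $Y$ and by $w\in\mathcal W_i$ with $\|w\|\le1$, such that*

$$\|\Pi(a,w)(z)-Mz-Y(a)w\|\le h^{J-q}\qquad\text{for }\|z\|\le1.\tag{6}$$

*We require that all these programs have the same sequence of instruction types, that their vectors have norm at most $h^{-q}$, and that $M$ is a product of matrices from $\{E_0,\dots,E_i\}$ with one factor per wait.*

Scaling by $1/h$ gives programs $\widehat\Pi(a,w)$ that satisfy the same bounds for $\|z\|,\|w\|\le1/h$, with $q+1$ in place of $q$.

The single instruction $\mathrm{add}(Y(a)w)$ shows that $Y$ is $(0,1)$-addable. We use this only for polynomial-time computable $Y$. The point of the next two lemmas is that their programs can be written down without evaluating $Y$.

**Lemma 13.** *If $Y$ is $(i,q)$-addable, then every integer combination*

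$$Y'(a)=\gamma_0(a)+\sum_{k=1}^S\gamma_k(a)\,Y(\pi_k(a))$$

*is $(i,q+2)$-addable. Programs of length $\ell$ yield programs of length $S\ell+1$.*

*Proof.* Run $\widehat\Pi(\pi_k(a),\gamma_k(a)M^{k-S}w)$ for $k=1,\dots,S$, and then $\mathrm{add}(\gamma_0(a)w)$. The vector arguments lie in $\mathcal W_i$ by invariance. They and the ideal states have norm at most $CK^3\le1/h$. The last ideal state is $M^Sz+Y'(a)w$, and the error is at most $2Kh^{J-q-1}\le h^{J-q-2}$. □

**Lemma 14.** *Let $i\ge1$, with $i\le r$ in the chain case. Let $Y(a,k)$, $0\le k<2^p$, be $(i-1,q)$-addable. Suppose that for every $a$ there is an index $\kappa(a)$ with*

$$Y(a,\kappa(a))=1,\qquad Y(a,k)\le-1\quad\text{for }k\ne\kappa(a).$$

*Then $a\mapsto g(a,\kappa(a))$ is $(i,q+D+4)$-addable for every integer function $g$ with $|g|\le K$. Programs of length $\ell$ yield programs of length at most $D\big(4^{Jp}(2\ell+3)+1\big)$.*

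*Proof.* Fix $a$, write $\kappa=\kappa(a)$, and let $M$ be the matrix belonging to $Y$.

*Step 1: testing one index.* Choose $e\in\mathcal W_{i-1}$ with $c_i\cdot e=1$. We take $e=c_1$ if $i=1$, and a multiple of some $A^jb_{i-1}$ with $j<D$ otherwise, so that $e$ is polynomial-time computable and $\|e\|\leq C$. For $\lambda_k\in[10,30]$ define the program

$$U_k:\qquad \widehat\Pi((a,k),\lambda_ke),\quad \mathrm{test}_i,\quad \widehat\Pi((a,k),-\lambda_kME_0e).$$

It is well defined because $ME_0e\in\mathcal W_{i-1}$.

Let $\|z\|\le2$. The ideal state before the test is $Mz+Y(a,k)\lambda_ke$. Its norm is at most $K^2$. Its $c_i$-coordinate has the sign of $Y(a,k)$ and modulus at least $6$. By (5), the value $U_k(z)$ is within $4h^{J-q-1}$ of

$$\begin{cases}ME_iMz+\lambda_\kappa v,&k=\kappa,\\ ME_0Mz,&k\ne\kappa,\end{cases}\qquad\text{where } v=M(E_i-E_0)e.$$

Variation of constants gives

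$$v=M\int_0^he^{(h-t)A}b_i\,\big(c_i\cdot e^{t(A+b_ic_i^\top)}e\big)\,dt=h\big(b_i+O(Kh)\big)\in\mathcal W_i.\tag{7}$$

*Step 2: removing the dependence on the position of $\kappa$.* On the extended vector $(z,\lambda_\kappa)$, the ideal actions of $U_\kappa$ and of every other $U_k$ are, respectively,

$$X=\begin{pmatrix}ME_iM&v\\0&1\end{pmatrix},\qquad X^\circ=\begin{pmatrix}ME_0M&0\\0&1\end{pmatrix}.$$

A word in the programs $U_k$ thus has an ideal matrix, which is a product of copies of $X$ and $X^\circ$. All products below involve at most $K$ waits, so they are within $CKh$ of the identity. In particular, if we start from $\|z\|\le1$, the ideal states between the letters have norm at most $2$, as Step 1 requires.

Define the Thue–Morse words by

$$\mu_0(P,Q)=P,\qquad\mu_{j+1}(P,Q)=\mu_j(P,Q)\,\mu_j(Q,P),$$

where juxtaposition is composition. For matrices $T=\mu_j(P,Q)$ and $T'=\mu_j(Q,P)$,

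$$TT'-T'T=(T-\mathrm{Id})(T'-T)-(T'-T)(T-\mathrm{Id}).$$

For our products, each step therefore multiplies the distance between the two words by at most $CKh\le h^{1/2}$. Hence $\mu:=\mu_{2J}$ satisfies

$$\|\mu(P,Q)-\mu(Q,P)\|\le h^J.\tag{8}$$

Now combine the programs along a binary tree, and define reference matrices alongside:

$$B_{0,k}=U_k,\qquad B_{t+1,k}=\mu(B_{t,2k},B_{t,2k+1}),$$

$$X_0=X,\quad X_0^\circ=X^\circ,\qquad X_{t+1}=\mu(X_t,X_t^\circ),\quad X_{t+1}^\circ=(X_t^\circ)^{4^J}.$$

At height $t$, every word not containing $U_\kappa$ has ideal matrix exactly $X_t^\circ$. Let $\varepsilon_t$ be the distance from $X_t$ of the ideal matrix of the one word that contains $U_\kappa$. Each letter occurs $4^J/2$ times in $\mu$. Whether that word is the left or the right child of its parent, (8) gives

$$\varepsilon_0=0,\qquad\varepsilon_{t+1}\le4^J\varepsilon_t+h^J.$$

Thus $\varepsilon_p\le4^{Jp}h^J\le Kh^J$. Write

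$$X_p=\begin{pmatrix}\widetilde M&\tilde v\\0&1\end{pmatrix}.$$

This matrix does not depend on $a$, $\kappa$ or the $\lambda_k$.

Given numbers $\gamma_k\in[-1,1]$, run $B_{p,0}$ with $\lambda_k=20+\gamma_k$, followed by $\mathrm{add}(-20\tilde v)$. For $\|z\|\le1$, this program realizes

$$z\mapsto\widetilde Mz+\gamma_\kappa\tilde v\tag{9}$$

with error at most $8Kh^{J-q-1}+31Kh^J\le h^{J-q-2}$. Its vectors have norm at most $h^{-q-1}$.

*Step 3: reaching every direction.* Let $d=\dim\mathcal W_i$. Suppose that $X_p$ contains $\nu\ge1$ copies of $X$, and that $\widetilde M$ has $\nu'\ge1$ factors $E_j$. By (7), $\tilde v\in\mathcal W_i$. Expanding the products gives, for some $\beta\in[0,1]$,

$$\frac{\tilde v}{\nu h}=b_i+O(Kh),\qquad \frac{\widetilde M-\mathrm{Id}}{\nu'h}=A+\beta b_ic_i^\top+O(Kh)\quad\text{on }\mathcal W_i.$$

The vectors $(A+\beta b_ic_i^\top)^lb_i$, $0\le l<d$, arise from the basis $(A^lb_i)_{l<d}$ by a unitriangular transformation whose entries are bounded uniformly in $\beta$. For large $K$, the vectors

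$$\Big(\frac{\widetilde M-\mathrm{Id}}{\nu'h}\Big)^l\frac{\tilde v}{\nu h},\qquad0\le l<d,$$

therefore form a basis of $\mathcal W_i$ whose coordinate map has norm at most $C$. Expanding the powers, every $w\in\mathcal W_i$ with $\|w\|\le1$ has a unique representation

$$w=\sum_{l<d}\alpha_l\widetilde M^l\tilde v,\qquad|\alpha_l|\le Ch^{-d}.\tag{10}$$

Scale the program (9) by $h^{-d-1}$, so that it accepts states and coefficients of size up to $h^{-d-1}$. Run it for $l=d-1,\dots,0$ with $\gamma_k=g(a,k)\alpha_l$. These coefficients and the ideal states are bounded by $CKh^{-d}\le h^{-d-1}$. The last ideal state is

$$\widetilde M^dz+g(a,\kappa)w.$$

The error is at most $2d\,h^{J-q-d-3}\le h^{J-q-D-4}$, and all vectors have norm at most $h^{-q-d-2}$. The length bound follows from the construction. □

We now fix a $\mathcal C$-complete language $\mathcal L$ and use the following standard normal forms. In both, $\psi$ is a polynomial-time predicate and $m\geq 1$ is polynomial in $n=|\omega|$.

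- For PSPACE, $\omega\in\mathcal L$ if and only if $\exists a_1\forall a_2\cdots\psi(\omega,a_1,\dots,a_m)$, where the $a_j$ are bits (Stockmeyer and Meyer 1973).
- For $\mathrm C_{r+1}\mathrm P$, $\omega\in\mathcal L$ if and only if $\mathsf Ma_1\cdots\mathsf Ma_{r+1}\,\psi(\omega,a_1,\dots,a_{r+1})$. Here $\mathsf Ma$ means "for more than half of all $a\in\{0,1\}^m$" (Wagner 1986; Torán 1991).

Fix also a polynomial-time computable $e^*\in\mathcal W_r$ with $c\cdot e^*=1$.

**Proposition 15.** *There are polynomials $J(n)$ and $\log_2K(n)$ such that the following holds for all large $n$. For $\omega\in\{0,1\}^n$ there are a program $\Pi_\omega$ and an integer $Y(\omega)$, with $1\le|Y(\omega)|\le K$ and $Y(\omega)>0$ exactly when $\omega\in\mathcal L$, such that*

$$\Pi_\omega(z)=z+K^{-3}Y(\omega)e^*+O(Kh)\qquad\text{for }\|z\|\le1.\tag{11}$$

*These $2^n$ programs have the same sequence of instruction types, total length at most $K$, and vectors of norm at most $h^{-J}$.*

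*Assign duration $h$ to each wait and $\eta=h^{J+1}$ to each addition. Then the duration of $\Pi_\omega$ is computable in polynomial time. So are the instruction active at a given dyadic time, its starting time, and its vector to any requested number of digits.*

*Proof.* *Loop.* Let $Y_i\in\{0,1\}$ be the value of the formula with its $i$ innermost quantifiers, as a function of $\omega$ and the remaining bits. Then $Y_0=\psi$ is $(0,1)$-addable. For $k=(k_0,k_1)\in\{0,1\}^2$, consider

$$1-2|Y_{i-1}(a,0)-k_0|-2|Y_{i-1}(a,1)-k_1|.$$

Since $|b-k_j|=k_j+(1-2k_j)b$ for a bit $b$, Lemma 13 applies to this function. It equals $1$ for the correct pair $k$ and is at most $-1$ otherwise. Lemma 14, with $g=k_0\vee k_1$ or $g=k_0\wedge k_1$, then yields $Y_i$. Finally, put $Y=2Y_m-1$. We have used Lemma 14 $m$ times and Lemma 13 $m+1$ times.

*Chain.* In this paragraph, sums range over strings of polynomial length, $\gamma$ denotes a polynomial-time integer function, and $[\,\cdot\,]$ is an indicator. Let $\mathcal G_1$ consist of the functions $\sum_k\gamma(a,k)$, and let $\mathcal G_{i+1}$ consist of the functions

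$$\sum_k\gamma(a,k)\,[Z(a,k)=0],\qquad Z\in\mathcal G_i.$$

By induction, each class contains the polynomial-time integer functions and is closed under polynomial-time substitution, addition, summation and multiplication. For multiplication, use $[Z=0][Z'=0]=[Z^2+Z'^2=0]$.

A majority test on a count $0\le Z\le2^m$ is the sum of $[Z-k=0]$ over $2^{m-1}<k\le2^m$. Hence the number $Z(\omega)$ of strings $a_1$ that satisfy the rest of the formula lies in $\mathcal G_{r+1}$. So does $Y=2Z-2^m-1$, which has the required sign.

We show by induction that every function in $\mathcal G_i$, $i\le r+1$, is addable along $\mathcal W_{i-1}$ on arguments of a given length. For $i=1$, apply Lemma 13 to the constant $1$. Next, let $i\le r$ and $Z\in\mathcal G_i$, and choose a polynomially bounded $p$ with $|Z|<2^{p-1}$. The function

$$1-2\big(Z(a)+2^{p-1}-k\big)^2,\qquad0\le k<2^p,$$

lies in $\mathcal G_i$, so by induction it satisfies the hypotheses of Lemma 14. Taking $g=[k=2^{p-1}]$ makes $[Z=0]$ addable along $\mathcal W_i$. Lemma 13 then covers $\mathcal G_{i+1}$. For $Y$, we have used Lemma 14 $r$ times and Lemma 13 $r+1$ times.

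*Parameters.* Let $m'=m$ in the loop case and $m'=r$ in the chain case. The final index is $q\le m'(D+6)+3$. Set $J=m'(D+6)+4$, so that the error in (6) is at most $h$.

The length bounds in both lemmas do not involve $h$ or $K$. Each of the polynomially many applications multiplies the length by at most $2^{\mathrm{poly}(n)}$. All integer functions and coefficients used are also bounded by $2^{\mathrm{poly}(n)}$, independently of $K$. We can therefore choose $K=2^{\mathrm{poly}(n)}$ above all these quantities and above $2^n$ times the final length, and only then set $h=K^{-10}$. The program $\Pi_\omega=\Pi(\omega,K^{-3}e^*)$ satisfies (11), because its matrix is $\mathrm{Id}+O(Kh)$.

*Uniformity.* The durations of the subprograms do not depend on their arguments, and they obey the explicit recursions above. Given a time, we descend through the construction and find the active subprogram at each step by integer arithmetic. The descent has polynomial length, including the $2Jp$ halvings inside each word $B_{p,0}$. It evaluates only $\psi$, the coefficients, the substitutions and the functions $g$. It never evaluates $\kappa$ or a quantified formula.

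The matrices $M,\widetilde M$ and the vectors $\tilde v$ of all levels are obtained from the $E_j$ by polynomially many matrix operations, with powers formed by repeated squaring. The coefficients in (10) solve normal equations of size at most $D$ whose inverse has norm at most $Ch^{-2D}$. The requested vector thus results from polynomially many arithmetic operations, with operands bounded by $2^{\mathrm{poly}(n)}$ and divisors bounded below by $2^{-\mathrm{poly}(n)}$ in modulus. Polynomially many additional digits of working precision suffice. □

It remains to turn programs into signals. Let

$$\sigma(t)=\frac{e^{-1/t}}{e^{-1/t}+e^{-1/(1-t)}}\qquad(0<t<1),$$

extended by $0$ to the left and by $1$ to the right. This function is smooth, each of its derivatives is polynomial-time computable, $\sigma(1/2)=1/2$, and $\sigma'>0$ on $(0,1)$. The *signal of a program at amplitude $\delta$* is the function $\xi$ that vanishes during the waits and equals

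$$\xi(t)=\frac{\delta}{\eta}\,\sigma'\Big(\frac{t-t_0}{\eta}\Big)\,w$$

during an instruction $\mathrm{add}(w)$ starting at $t_0$.

**Lemma 16.** *Consider a program of length at most $K$ with vectors of norm at most $h^{-J}$, and let $0<\delta\le\eta^3$. Its signal is smooth, lasts at most $Kh$, and satisfies*

$$\int\|\xi\|\le\delta/\eta,\qquad\|\xi^{(k)}\|_\infty\le C_k\,\delta\,\eta^{-k-2}.\tag{12}$$

*Let $y'=G(y)-G(y^*)+\xi$ and $z=(y-y^*)/\delta$, and suppose that $\|z\|\le1$ at the start. After each instruction, $z$ is within $CK^{-8}$ of the state produced by the program.*

*Proof.* The bounds (12) follow from the definition and $Kh^{-J}\le1/\eta$. Gronwall's inequality gives $\|z\|\le CKh^{-J}$ throughout, so $y$ stays where (4) applies. During an addition, the drift contributes at most $C\eta Kh^{-J}=CKh$ to $z$. During a wait, the remainder in (4) contributes at most $Ch\delta K^2h^{-2J}\le Ch$. By the composition bound, the total deviation is at most $CK^2h=CK^{-8}$. □

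**Proof of Theorem 11** Write $K_n,h_n,\eta_n$ for the parameters at length $n$, and note that $K_n\ge2^n$. Fix a large $n_0\geq3$; shorter strings are decided by table lookup. Put

$$\delta_n=\prod_{k=n_0}^n\eta_k^{\,k}.$$

Then $\delta_n\le\eta_n^{\,n}$, and $\log_2(1/\delta_n)$ is a polynomially bounded integer.

*(a)* For each $n\ge n_0$, concatenate the programs $\Pi_\omega$, $\omega\in\{0,1\}^n$, in lexicographic order. Start their signal at time $2^{-n}$ with amplitude $\delta_n$. This *stage* lasts at most $K_nh_n<2^{-n}$, so the stages are disjoint. Let $\xi$ be their sum, and set $x=-G(y^*)+\xi$.

By (12), the $k$-th derivative of $\xi$ on stage $n$ is at most $C_k\eta_n^{\,n-k-2}$. All derivatives therefore tend to zero as $t\to0$, and $x$ is smooth on $[0,1]$. A dyadic time with $p$ digits lies in no stage beyond the $p$-th. Proposition 15 thus evaluates $x$ and $x'$ at dyadic times in polynomial time. Both functions are Lipschitz, so they are polynomial-time computable.

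Increasing $n_0$ makes $\xi$ arbitrarily small in any fixed $C^k$ norm. The solution then exists on $[0,1]$ and stays arbitrarily close to $y^*$.

Only stages with $k>n$ precede stage $n$. By Gronwall's inequality and (12),

$$\|y(2^{-n})-y^*\|\le C\sum_{k>n}\frac{\delta_k}{\eta_k}\le C\delta_n\sum_{k>n}2^{-k}\le\frac{\delta_n}{2}.$$

By (11), the programs of stage $n$ move the rescaled state by at most $C2^nK_n^{-2}\le1/2$ in total. Each of them therefore starts in the unit ball. By Lemma 16, the increment of $c\cdot y$ over the time slot of $\Pi_\omega$ is

$$\delta_nK_n^{-3}\big(Y(\omega)+O(K_n^{-5})\big).$$

The endpoints of the slot are dyadic and computable in polynomial time. Two evaluations of $c\cdot y$ to polynomially many digits reveal the sign of $Y(\omega)$, and hence decide $\mathcal L$.

*(b)* For $n\geq n_0$, divide $[2^{-n},2^{-n+1}]$ into $2^n$ equal intervals indexed by $\omega\in\{0,1\}^n$, with midpoints $s_\omega$. Let $\chi_\omega$ be a bump on the interval of $\omega$, built from two rescaled copies of $\sigma$, with $0\le\chi_\omega\le\chi_\omega(s_\omega)=1$. Let $\xi_\omega$ be the signal of $\Pi_\omega$ at amplitude $\delta_n$, timed to end at $t=1/2$. With $\Gamma=2(\vartheta-c\cdot y^*)$ and a small dyadic constant $\Delta>0$, set

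$$x(t,s)=-G(y^*)+\sum_\omega\chi_\omega(s)\,\xi_\omega(t)+\frac\Gamma\Delta\,\sigma'\Big(\frac{t-1/2}{\Delta}\Big)\,c.$$

An $s$-derivative of order $l$ costs a factor at most $C_l4^{nl}$, so smoothness and polynomial-time computability follow as in (a).

Choose $n_0$ after $\Delta$, so large that $\|y-y^*\|\le\Delta$ on $[0,1/2]$ for all $s$. From now on constants may depend on $\vartheta$. Uniformly in $s$,

$$y(t,s)=y^*+\Gamma\,\sigma\Big(\frac{t-1/2}{\Delta}\Big)c+O(\Delta)\qquad\text{on }[1/2,\,1/2+\Delta].$$

Put $t_-=1/2+\Delta/4$ and $t_+=1/2+3\Delta/4$. For small $\Delta$, the first crossing of $\vartheta$ lies in $(t_-,t_+)$, and $1\le c\cdot y'\le C/\Delta$ on this interval. The other coordinates move by $O(\Delta)$.

By (11) and Lemma 16,

$$y(1/2,s_\omega)-y(1/2,0)=\delta_nK_n^{-3}\big(Y(\omega)e^*+O(K_n^{-5})\big).$$

After time $1/2$ the two inputs agree. Up to time $t_+$, this difference therefore changes by at most $C\Delta$ times its norm. For small $\Delta$, its $c$-coordinate keeps the sign of $Y(\omega)$ and has modulus at least $\delta_nK_n^{-3}/2$.

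Consequently, $t^*(0)-t^*(s_\omega)$ has the sign of $Y(\omega)$ and, for large $n_0$, modulus at least $\delta_nK_n^{-4}$. Two evaluations of $t^*$ decide $\mathcal L$. □

### Upper bounds

**Proposition 17.** *Suppose that (1), with polynomial-time computable input and initial state, has a solution on $[0,T]$ for a dyadic $T\le1$. This solution is*

1. *PSPACE-computable;*
2. *$\mathrm C_L\mathrm P$-computable for a feedforward threshold-linear LIF network of depth $L$;*
3. *PP-computable if $F$ and $\varphi$ are real analytic.*

*The same holds jointly in $(t,s)$ for a polynomial-time computable family $I_e(t,s)$ with uniformly bounded solutions.*

*Proof.* A polynomial-time computable function has a polynomial modulus of continuity (Ko 1991). We also use that a sum of $2^{\mathrm{poly}(p)}$ dyadic numbers, uniformly computable in polynomial time with an oracle $\mathcal O$, can be computed in polynomial time with an oracle in $\mathrm{PP}^{\mathcal O}$. Indeed, after scaling, the sum is a difference of two $\#\mathrm P^{\mathcal O}$ values.

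*1.* This is the argument of Ko (1983). Euler's method with step size and rounding error $2^{-\mathrm{poly}(p)}$ achieves accuracy $2^{-p}$. It stores only the current state and a counter.

*2.* Call $l$ the level of a neuron if the longest path ending there has $l$ neurons. By variation of constants, the state of such a neuron is a polynomial-time computable term plus the integral of a matrix exponential against

$$I_{e,i}+\sum_jV_{ij}(u_j-\theta)_+ .$$

Only neurons of smaller level occur here. By induction, the integrand is $\mathrm C_{l-1}\mathrm P$-computable. It has a polynomial modulus of continuity, because the potentials are Lipschitz in time. A Riemann sum with $2^{\mathrm{poly}(p)}$ terms shows that the state is $\mathrm C_l\mathrm P$-computable.

*3.* Write (1) as $y'=\sum_{i=0}^Nx_i(t)G_i(y)$, with $x_0=1$, $x_i=I_{e,i}$, and analytic vector fields $G_i$. For a word $\pi=(i_1,\dots,i_k)$, put

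$$G_\pi=(G_{i_1}\cdot\nabla)\cdots(G_{i_k}\cdot\nabla)\,\mathrm{id}.$$

Take a compact box containing the trajectory in its interior. The fields extend holomorphically to a complex neighborhood of it. Cauchy's estimate on $k$ nested neighborhoods gives $\|G_\pi\|\le(Ck)^k$ on the box for $k\geq1$. Applying the fundamental theorem of calculus $p$ times yields

$$y(t)=\sum_{k<p}\ \sum_{|\pi|=k}G_\pi(y(t_0))\int_{t_0\le t_1\le\dots\le t_k\le t}x_{i_1}(t_1)\cdots x_{i_k}(t_k)\,dt_1\cdots dt_k+R_p,$$

where

$$\|R_p\|\le\frac{(C'p)^p(t-t_0)^p}{p!}\le2^{-p}$$

whenever $t-t_0$ is at most a constant independent of $p$.

Each $G_\pi(y(t_0))$ can be computed in polynomial time from the degree-$p$ Taylor polynomials of the fields at $y(t_0)$. These have polynomially many coefficients, since $N$ is fixed. By Cauchy's estimate, finite differences of $F$ and $\varphi$ with step $2^{-\mathrm{poly}(p)}$ give the coefficients to the required accuracy.

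Replace each iterated integral by a Riemann sum of mesh $2^{-\mathrm{poly}(p)}$. A word and a grid point are described by polynomially many bits. Given a dyadic approximation of $y(t_0)$, the value $y(t)$ is thus approximated by one exponentially long sum of polynomial-time computable terms. A constant number of such steps covers $[0,T]$, and errors in the intermediate initial values grow only by a constant factor.

All three algorithms and their error bounds are uniform in $s$. □

### Proof of Theorems 5, 6, 7 and 10

The upper bounds in Theorems 5–7 are Proposition 17, whose first part applies equally to the scalar equation. For the lower bounds, let $G$ be the vector field of (1) with $I_e=0$, in dimension $D=2N$.

Equation (3) forces every coordinate, whereas (1) forces only the currents. This makes no difference. If $(u,\tilde I)$ solves (3) with $x=(x^u,x^I)$, then substitution shows that $(u,\tilde I+\tau_mx^u)$ solves (1) with

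$$I_e=\tau_sx^I+\tau_m\big(x^u+\tau_s\,\partial_tx^u\big).$$

The potentials are unchanged. For the signals of Theorem 11, this input is smooth and polynomial-time computable, and the initial state is polynomial-time computable and independent of $s$.

It remains to verify the loop or chain conditions. We take $y^*=(u^*,0)$ and a small dyadic $\varepsilon>0$.

*A neuron with a kink.* Take $u^*=\theta$, and let $c=c_1$ select the potential. Then (4) holds with $b_1=(a_+-a_-)c_1/\tau_m$. The slopes $a_\pm$ are polynomial-time computable by one-sided difference quotients. Since $c_1\cdot b_1\ne0$, this is a loop. The same argument with $D=1$ treats $y'=F(y)+x$, and for (2) we have $y^*=0$.

*A recurrent network.* Choose a shortest cycle $j_1\to\dots\to j_k\to j_1$. Set $u^*_{j_1}=\theta$. Put the other neurons of the cycle at $\theta+\varepsilon$ and all remaining neurons at $\theta-\varepsilon$. Near $y^*$ only the rectifier of $j_1$ is nonlinear. Hence (4) holds with $r=1$, with $c=c_1$ selecting $u_{j_1}$, and with $b_1=(0,V_{\cdot j_1}/\tau_s)$.

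The off-diagonal entries of $A$ lead from $I_i$ to $u_i$, and from $u_j$ to $I_i$ along edges with $j\in\{j_2,\dots,j_k\}$. Expand $c_1\cdot A^{2k-1}b_1$ as a sum over walks. A shortest cycle has no chords, so the only contributing walk goes once around the cycle. With $j_{k+1}=j_1$,

$$c_1\cdot A^{2k-1}b_1=(\tau_m\tau_s)^{-k}\prod_{l=1}^kV_{j_{l+1}j_l}\neq0.$$

This is a loop.

*A feedforward network.* Choose a path $j_1\to\dots\to j_L$ and set $r=L-1$. Put $j_1,\dots,j_r$ at $\theta$ and all other neurons at $\theta-\varepsilon$. Let $c_i$ select $u_{j_i}$, and let $c$ select $u_{j_L}$. Then $A$ is the matrix of the uncoupled neurons, so $Ac_i=-c_i/\tau_m$. Moreover, $b_i=(0,V_{\cdot j_i}/\tau_s)$ and

$$\mathcal W_i=\operatorname{span}\{(V_{\cdot j_i},0),\,(0,V_{\cdot j_i})\}\qquad(1\le i\le r).$$

The edges of the path give $c_i\not\perp\mathcal W_{i-1}$ and $c\not\perp\mathcal W_r$. For $l\le i$, an edge $j_i\to j_l$ would close a cycle, so $c_l\perp\mathcal W_i$. This is a chain with class $\mathrm C_L\mathrm P$.

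*An analytic network.* Take any rational $u^*$, and let $c$ select any potential. Taylor's theorem gives (4) with $r=0$, and $A$ is polynomial-time computable by difference quotients. This is a chain with class PP.

Theorem 11(a) now proves Theorems 5–7, and its proof gives Remark 9.

For Theorem 10, choose $u^*$ as above with all entries below $\vartheta$, and apply Theorem 11(b). The other potentials stay below $\vartheta$ up to time $t_+$. Hence $t^*(s)$ is the first spike time of the network, the crossing is transversal, and $t^*$ is $\mathcal C$-hard. By Proposition 17, the observed potential is $\mathcal C$-computable on $[0,t_+]\times[0,1]$. Its time derivative is at least $1$ on $[t_-,t_+]$. Bisection, stopped as soon as the computed potential is within the desired tolerance of $\vartheta$, therefore computes $t^*(s)$ with polynomially many evaluations. □
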